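\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}

\title[The Minimum of the Empirical Sign Covariance]{The Minimum of the Empirical Bergsma-Dassios Sign Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sign covariance $\tau^*$ of Bergsma and Dassios (2014) is nonnegative, but its unbiased estimator $t^*$ can be negative. We show that the minimum of $t^*$ over all samples of size $n$, with ties allowed, is
\[
-\frac{16}{9n}+\frac{16}{3n^{3/2}}+(1+o(1))\frac{\Lambda(n)}{9n^2}+O(n^{-2}),
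\]
where $\Lambda(n)$ is the least value of $|n-AB|+24(\sqrt A-\sqrt B)^2$ over positive integers $A,B$. The third term vanishes at perfect squares and is typically of order $n^{-11/6}$. Every minimizing sample becomes a square grid after $o(n)$ points are removed. Without ties the minimum is only $-(1+o(1))/n$.
\end{abstract}

\maketitle

\section{Introduction}

To compute the estimator $t^*$ of the sign covariance $\tau^*$ of \citet{bd14}, \citet{wdl} sort the quadruples of a sample into concordant, discordant and inseparable ones. The statistic is a positive multiple of $2N_c-N_d$, where $N_c$ and $N_d$ count the first two kinds. Inseparable quadruples occur only when there are ties. They have weight zero and enter that work as an obstacle to counting. The count has since been made faster \citep{heller,ezl}. We ask instead how far $N_d$ can exceed $2N_c$, that is, how negative $t^*$ can be.

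\citet{bd14} proved that $\tau^*\ge0$ for discrete laws, and applying this to the empirical law gives $t^*\ge-O(1/n)$. Recently \citet{gh} and \citet{bd26} gave sum-of-squares proofs and quantitative lower bounds for $\tau^*$ that allow arbitrary ties. Those bounds concern the population coefficient. For data without ties, our question is about the quartet distance between two caterpillar trees. There \citet{ans} showed that $t^*\ge-o(1)$, and \citet[Proposition 11]{pachter} that $t^*\ge-6/n$. We know of no earlier determination of even the leading constant.

In this paper we find three terms of the minimum and describe the samples that attain it. Although inseparable quadruples contribute nothing to $t^*$, ties multiply its minimum by a factor tending to $16/9$. The extremal samples are close to grids, and the third term measures how hard it is to arrange $n$ points in a nearly square grid.

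\subsection{Background and Setup}

For points $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb{R}^2$, $n\ge4$, which need not be distinct, let
\[
t^*=\frac1{(n)_4}\sum_{i,j,k,l\text{ distinct}}a(x_i,x_j,x_k,x_l)\,a(y_i,y_j,y_k,y_l).
\]
Here $(n)_4=n(n-1)(n-2)(n-3)$ and
\begin{align*}
a(z_1,z_2,z_3,z_4)={}&I(z_1,z_3<z_2,z_4)+I(z_1,z_3>z_2,z_4)\\
&-I(z_1,z_2<z_3,z_4)-I(z_1,z_2>z_3,z_4),
\end{align*}
where $I(z_1,z_2<z_3,z_4)$ indicates that $\max(z_1,z_2)<\min(z_3,z_4)$. By Lemma 1.1 of \citet{wdl}, the $24$ orderings of a quadruple contribute $16$, $-8$ or $0$ in total according as it is concordant, discordant or inseparable. Thus $(n)_4t^*=16N_c-8N_d$. The V-statistic $t_V^*$ is the average of the same summand over all $n^4$ index tuples.

Let $\mu_n$ be the minimum of $t^*$ over samples of size $n$, and put
\[
\Lambda(n)=\min_{A,B\in\{1,2,\dots\}}\Big\{|n-AB|+24\big(\sqrt A-\sqrt B\big)^2\Big\}.
\]

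\begin{thm}\label{thm:main}
For every $\eta>0$ there is a constant $C$ such that, for all $n\ge4$,
\[
\left|\mu_n+\frac{16}{9n}-\frac{16}{3n^{3/2}}-\frac{\Lambda(n)}{9n^2}\right|\le\frac{\eta\Lambda(n)+C}{n^2}.
\]
\end{thm}

Clearly $\Lambda(n)=0$ exactly when $n$ is a square. We will see that $\Lambda(n)=O(n^{1/4})$ for all $n$, and that $\Lambda(n)$ has order $n^{1/6}$ outside a set of arbitrarily small density. The third term therefore cannot be absorbed in the remainder.

An $A\times B$ \emph{grid} is the product of a set of $A$ $x$-values and a set of $B$ $y$-values. The next theorem applies in particular to all minimizing samples.

\begin{thm}\label{thm:structure}
Fix $C_0>0$ and $\eta>0$. For all sufficiently large $n$, every sample of size $n$ with
\[
t^*\le-\frac{16}{9n}+\frac{16}{3n^{3/2}}+\frac{C_0}{n^{7/4}}
\]
contains a $K\times K$ grid with $K\ge(1-\eta)\sqrt n$.
\end{thm}

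The reason for the grid is as follows. The statistic $t^*$ is essentially $t^*_V$ minus a correction of order $1/n$, and the correction grows as the classes of tied values shrink. But $t_V^*$ vanishes only for a contingency table of rank one, and such a table has at most $n$ cells. The best compromise is a $\sqrt n\times\sqrt n$ table of ones. If no nearly square table has exactly $n$ cells, then each missing or surplus point costs about $1/(9n^2)$.

Section \ref{sec:upper} gives the construction and Section \ref{sec:lower} the matching lower bound. Section \ref{sec:arith} studies $\Lambda(n)$. Appendix \ref{app:untied} treats data without ties.

\subsection{Two Preliminary Lemmas}

Let the distinct $x$-values, in increasing order, index the rows of the contingency table $N=(N_{ij})$, and let the $y$-values index its columns. Write $r_i,c_j$ for the row and column sums, and set
\begin{align*}
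p_i&=r_i/n,& u_i&=p_1+\dots+p_i,& w_i&=2u_{i-1}(1-u_i),\\
q_j&=c_j/n,& v_j&=q_1+\dots+q_j,& w'_j&=2v_{j-1}(1-v_j).
\end{align*}
The residuals and their partial sums are
\[
D_{ij}=N_{ij}-np_iq_j,\quad G_{ij}=\sum_{l\le j}D_{il},\quad G'_{ij}=\sum_{k\le i}D_{kj},\quad F_{ij}=\sum_{k\le i}G_{kj}.
\]

Each cell $(i,j)$ collapses the table to a $3\times3$ table $M$. For $s,t\in\{-1,0,1\}$, let $M_{st}$ be the proportion of observations in cells $(k,l)$ with $\sign(k-i)=s$ and $\sign(l-j)=t$. We suppress the dependence on $(i,j)$. The margins of $M$ are
\[
(P_{-1},P_0,P_1)=(u_{i-1},p_i,1-u_i),\qquad(Q_{-1},Q_0,Q_1)=(v_{j-1},q_j,1-v_j),
\]
and $\Delta_{st}=M_{st}-P_sQ_t$ is given by
\[
n\Delta=\begin{pmatrix}F_{i-1,j-1}&G'_{i-1,j}&-F_{i-1,j}\\ G_{i,j-1}&D_{ij}&-G_{ij}\\ -F_{i,j-1}&-G'_{ij}&F_{ij}\end{pmatrix}.
\]
Write $s',s''$ for the two indices other than $s$, and $t',t''$ for the two other than $t$. Put $\per_{st}(M)=M_{s't'}M_{s''t''}+M_{s't''}M_{s''t'}$ and define the nonnegative weights
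\begin{equation}\label{eq:W}
\begin{split}
W_{st}={}&\tfrac23\per_{st}(M)\\
&+\tfrac23\big(M_{s't'}P_{s''}Q_{t''}+M_{s't''}P_{s''}Q_{t'}+M_{s''t'}P_{s'}Q_{t''}+M_{s''t''}P_{s'}Q_{t'}\big)\\
&+\tfrac43|s|\big(M_{0t'}Q_{t''}+M_{0t''}Q_{t'}+P_0Q_{t'}Q_{t''}\big)\\
&+\tfrac43|t|\big(M_{s'0}P_{s''}+M_{s''0}P_{s'}+Q_0P_{s'}P_{s''}\big)\\
&+\tfrac43|st|\big(M_{00}+2P_0Q_0\big).
\end{split}
\end{equation}

\begin{lem}\label{lem:sos}
For every sample, $t_V^*=\sum_{i,j}\sum_{s,t}W_{st}\Delta_{st}^2$.
\end{lem}

This is a variant, with polynomial weights, of the sum-of-squares identity of \citet[Theorem 2]{gh}; see also \citet[Section 3]{bd26}. We need these particular weights, so Appendix \ref{app:sos} contains a proof. Two immediate consequences of \eqref{eq:W} are
\begin{equation}\label{eq:Weasy}
W_{00}=w_iw'_j+O\big(\max|F|/n\big),\qquad W_{0,\pm1}=O(q_j),\qquad W_{\pm1,0}=O(p_i).
\end{equation}

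From now on we work with
\[
\Phi=\frac{(n)_4}{n^2}\,t^*+\frac{16}9n,\qquad Y=n^2t_V^*,\qquad
\sigma=\sum_i\Big(p_i^2-\frac{p_i^3}3\Big),\qquad\sigma'=\sum_j\Big(q_j^2-\frac{q_j^3}3\Big).
\]
If $\Phi=O(n)$, then $t^*=-16/(9n)+\Phi/n^2+O(n^{-2})$, so it suffices to minimize $\Phi$. We write $X\lesssim X'$ for $X=O(X')$.

\begin{lem}\label{lem:Phi}
Uniformly over all samples,
\[
\Phi=Y+n\Big(\frac83(\sigma+\sigma')-4\sigma\sigma'\Big)+O\big(1+\sqrt Y\big).
\]
\end{lem}

\begin{proof}
For each observation, count the observations in each of the four open quadrants around it. Let $T_1$ be the sum of these $4n$ counts and $T_2$ the sum of their squares.

The summand defining $t_V^*$ vanishes if $i=l$ or $j=k$. Its sum over the tuples with $i=j$ is $T_2$, and the same holds for each of $k=l$, $i=k$ and $j=l$. Two of these four coincidences give a nonzero summand together only in the cases $\{i=j,k=l\}$ and $\{i=k,j=l\}$, each with sum $T_1$. Hence
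\begin{equation}\label{eq:UV}
(n)_4t^*=n^4t_V^*-4T_2+2T_1,\qquad 0\le T_1\le n^2.
\end{equation}

The last line of \eqref{eq:W}, Lemma \ref{lem:sos} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:corner}
\sum_{i,j}(M_{00}+p_iq_j)\sum_{s,t\ne0}|\Delta_{st}|\lesssim\sqrt Y/n.
\end{equation}
Now $T_2/n^3=\sum_{i,j}M_{00}\sum_{s,t\neq0}M_{st}^2$. By \eqref{eq:corner}, replacing each $M_{st}$ with $s,t\ne0$ by $P_sQ_t$ changes this by $O(\sqrt Y/n)$. The result is $\sum_{i,j}M_{00}\theta_i\theta'_j$, where $\theta_i=u_{i-1}^2+(1-u_i)^2$ and $\theta'_j$ is defined likewise. Replacing $M_{00}$ by $p_iq_j$ makes a further change of
\[
\frac1n\sum_{i,j}D_{ij}\theta_i\theta_j'=\frac1n\sum_{i,j}F_{ij}(\theta_{i+1}-\theta_i)(\theta'_{j+1}-\theta'_j)=O(\sqrt Y/n),
\]
by \eqref{eq:corner} and $|\theta_{i+1}-\theta_i|\le2(p_i+p_{i+1})$. Finally, expanding the telescoping sums of $u_i^3$ and $(1-u_i)^3$ gives $\sum_ip_i\theta_i=\frac23-\sigma$. Therefore $T_2/n^3=(\frac23-\sigma)(\frac23-\sigma')+O(\sqrt Y/n)$, and we substitute this in \eqref{eq:UV}.
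\end{proof}

\section{The Upper Bound from Grids}\label{sec:upper}

For a $K\times K$ grid we have $t_V^*=0$, $T_1=K^2(K-1)^2$ and $T_2=\frac19K^2(K-1)^2(2K-1)^2$. By \eqref{eq:UV}, with $n=K^2$,
\[
(n)_4t^*=-\tfrac29K^2(K-1)^2(8K^2-8K-7),
\]
so that $\Phi=\frac{16}3\sqrt n+O(1)$.

For general $n$, take $K=\lceil\sqrt n\rceil$ and $d=\lfloor\sqrt{K^2-n}\rfloor$. Then $|n-(K-d)(K+d)|\le2d$ and $(\sqrt{K+d}-\sqrt{K-d})^2=O(1)$. Hence
\begin{equation}\label{eq:quarter}
\Lambda(n)\lesssim n^{1/4}.
\end{equation}
We correct the size of a grid by doubling or deleting points. These points must themselves be placed in a grid.

\begin{prop}\label{prop:upper}
For every $n\ge4$ there is a sample with
\[
\Phi\le\tfrac{16}3\sqrt n+\tfrac19\Lambda(n)+O\big(1+\Lambda(n)^{3/4}\big).
\]
\end{prop}

\begin{proof}
We may assume that $n$ is large. Let $A,B$ attain $\Lambda(n)$ and put $m=n-AB$. By \eqref{eq:quarter}, $|m|\lesssim n^{1/4}$ and $A,B\sim\sqrt n$. Write $|m|=\kappa^2+\kappa'$ with $\kappa=\lfloor\sqrt{|m|}\rfloor$, so that $\kappa'\le2\kappa$.

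Let $\chi\in\{0,1\}^A$ have partial sums $\lfloor i\kappa/A\rfloor$. Let $\chi',\zeta\in\{0,1\}^B$ have partial sums $\lfloor j\kappa/B\rfloor$ and $\lfloor j\kappa'/B\rfloor$. Let $e\in\{0,1\}^A$ indicate one row outside the support of $\chi$. With $\one$ denoting a vector of ones, take
\[
N=\one\otimes\one+\sign(m)\big(\chi\otimes\chi'+e\otimes\zeta\big).
\]
This table has entries in $\{0,1,2\}$ and total $n$. Its rows satisfy
\[
r_i=B+O(\kappa),\qquad\sum_i(r_i-B)^2\lesssim\kappa^3,\qquad u_i=i/A+O(|m|/n),
\]
and its columns satisfy the analogous estimates. Since $D=(I-p\one^{\mathsf T})N(I-\one q^{\mathsf T})$,
\[
D=(\one-Ap)\otimes(\one-Bq)+\sign(m)\big[(\chi-\kappa p)\otimes(\chi'-\kappa q)+(e-p)\otimes(\zeta-\kappa'q)\big].
\]
The six vectors in this formula have bounded partial sums. In order of appearance, their squared Euclidean norms are $o(1)$, $o(1)$, $O(\kappa)$, $O(\kappa)$, $O(1)$ and $O(\kappa)$. It follows that
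\[
\max|F|\lesssim1,\qquad\sum_i\max_jG_{ij}^2+\sum_j\max_i(G'_{ij})^2\lesssim1+\kappa.
\]
Because $N_{ij}\le2$, we have $W_{st}\lesssim p_iq_j$ for $s,t\neq0$. Lemma \ref{lem:sos} and \eqref{eq:Weasy} thus give
\[
Y=\sum_{i,j}w_iw'_jD_{ij}^2+O(1+\kappa).
\]

A Riemann sum for $\int_0^12u(1-u)\,du=\frac13$ shows that $\sum_iw_i(\chi_i-\kappa p_i)^2=\kappa/3+O(1)$, and likewise for $\chi'$. By the triangle inequality,
\[
Y\le\big(\kappa/3+O(1+\sqrt\kappa)\big)^2+O(1+\kappa)\le|m|/9+O(1+|m|^{3/4}).
\]
Also $n\sigma\le n^{-1}\sum_ir_i^2=B+o(1)$ and $n\sigma'\le A+o(1)$. Whenever $|m|\lesssim n^{1/4}$,
\begin{equation}\label{eq:AB}
A+B=2\sqrt n+(\sqrt A-\sqrt B)^2+o(1).
\end{equation}
Lemma \ref{lem:Phi} now gives the claim.
\end{proof}

\section{The General Lower Bound}\label{sec:lower}

Fix $C_0>0$ and $0<\eta\le1/100$, let $n$ be large, and consider any sample with
\begin{equation}\label{eq:hyp}
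\Phi\le\tfrac{16}3\sqrt n+C_0n^{1/4}.
\end{equation}
In this section implied constants, and the rates in $o(\cdot)$, depend only on $C_0$ and $\eta$. The notation $O_*(\eta)$ has an absolute constant. Every statement about rows has a counterpart for columns, which we use freely.

The argument has three parts.
\begin{enumerate}
\item[(i)] We find a typical column and row, and call their sums $A$ and $B$.
\item[(ii)] We show that $n(\sigma+\sigma')$ is not much smaller than $A+B$.
\item[(iii)] We show that $Y$ is not much smaller than $|n-AB|/9$.
\end{enumerate}

\subsection{A Typical Row and Column}

Since $\frac23\sum_ip_i^2\le\sigma\le\frac23$, Lemma \ref{lem:Phi} gives $\Phi\ge Y/2+\frac83n\max(\sigma,\sigma')-O(1)$. Hence
\begin{equation}\label{eq:crude}
\sum_ip_i^2\lesssim n^{-1/2},\qquad\max_ip_i\lesssim n^{-1/4}.
\end{equation}
In particular $w_i\ge\frac12\min(u_{i-1},1-u_i)$. So, for each $\delta>0$,
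\begin{equation}\label{eq:ends}
\text{apart from at most two rows, the rows with $w_i\le\delta$ have mass at most $4\delta$},
\end{equation}
where the \emph{mass} of a set of rows is the sum of their $p_i$.

The four corner entries of $M$ sum to at least $1-p_i-q_j\ge\frac12$. The second line of \eqref{eq:W} therefore gives $W_{00}\gtrsim w_iw'_j$, and the fourth gives $W_{0,1}\gtrsim w_iq_j$. For a vector $d$ indexed by columns and summing to zero, define
\[
\|d\|^2=\sum_jw'_jd_j^2+\sum_jq_j(d_1+\dots+d_j)^2,
\]
and use the analogous norm for vectors indexed by rows. Lemma \ref{lem:sos} yields
\begin{equation}\label{eq:energy}
\sum_iw_i\|D_{i\cdot}\|^2+\sum_jw'_j\|D_{\cdot j}\|^2+\sum_{i,j}p_iq_jF_{ij}^2\lesssim Y.
\end{equation}

Call a row or column \emph{heavy} if its sum exceeds $\frac54\sqrt n$, and \emph{light} otherwise.

\begin{lem}\label{lem:apriori}
We have $Y\lesssim n^{1/4}$ and $\sum_{i\text{ heavy}}p_i^2\lesssim n^{-3/4}$. Consequently the heavy rows have mass $O(n^{-1/4})$, $\max_ip_i\lesssim n^{-3/8}$, and
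\begin{equation}\label{eq:Phi2}
\Phi=Y+\frac83\Big(\sum_ip_ir_i+\sum_jq_jc_j\Big)+O\big(1+\sqrt Y\big).
\end{equation}
\end{lem}

\begin{proof}
Let $(I,J)$ be the cell of a uniformly chosen observation, and put $\lambda=r_Ic_J/n$. In an occupied cell, $D_{ij}^2\ge N_{ij}(1-r_ic_j/n)_+^2$. By \eqref{eq:energy},
\[
\E\big[w_Iw'_J(1-\lambda)_+^2\big]\lesssim Y/n.
\]
Take $\delta=n^{-1/4}$. By \eqref{eq:crude} and \eqref{eq:ends}, $\Pr(w_I\le z)\lesssim z$ for $z\ge\delta$, so $\E[w_I^{-2};w_I>\delta]\lesssim1/\delta$. Two applications of Cauchy--Schwarz give
\[
\E(1-\lambda)_+\lesssim\delta+\sqrt{Y/(n\delta)}.
\]

Define $\Gamma=r_I+c_J-2\min(\sqrt{r_Ic_J},\sqrt n)\ge0$. Then
\[
r_I+c_J\ge2\sqrt n+\Gamma-2\sqrt n\,(1-\lambda)_+.
\]
By \eqref{eq:crude}, $n\sigma\sigma'\lesssim1$ and $n\sum_ip_i^3\lesssim n^{1/4}$. Lemma \ref{lem:Phi} and \eqref{eq:hyp} now give $Y+\E\Gamma\lesssim n^{1/4}+n^{1/8}\sqrt Y$. Hence $Y+\E\Gamma\lesssim n^{1/4}$.

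If row $I$ is heavy, then $\Gamma\gtrsim r_I$. Indeed, $\Gamma\ge(\sqrt{r_I}-n^{1/4})^2$ when $c_J\le\sqrt n$, and $\Gamma\ge r_I-\sqrt n$ otherwise. So $\sum_{i\text{ heavy}}p_ir_i\lesssim n^{1/4}$, which gives the bounds on the heavy rows and on $\max p_i$. These bounds imply $n\sum_ip_i^3\lesssim1$, and \eqref{eq:Phi2} follows from Lemma \ref{lem:Phi}.
\end{proof}

Let $\mathcal A$ be the event that row $I$ and column $J$ are light and $w_I,w'_J>1/20$. By \eqref{eq:ends} and Lemma \ref{lem:apriori}, $\Pr(\mathcal A)\ge1/2$. By \eqref{eq:energy},
\[
\E\big[\|D_{I\cdot}\|^2+\|D_{\cdot J}\|^2;\mathcal A\big]\lesssim n^{-1/2}Y\lesssim n^{-1/4}.
\]
When row $i$ and column $j$ are both light, $N_{ij}\le|D_{ij}|+2$. So for $0<z\le1$,
\[
\Pr(|D_{IJ}|>z,\ \mathcal A)\lesssim\frac{Y}{nz^2}\lesssim n^{-3/4}z^{-2}.
\]
By Markov's inequality there is an occupied cell $(i_0,j_0)$, in a light row and a light column, such that
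\[
\|D_{i_0\cdot}\|^2+\|D_{\cdot j_0}\|^2\lesssim n^{-1/4},\qquad|D_{i_0j_0}|\lesssim n^{-3/8}.
\]

Let $\alpha=N_{\cdot j_0}$ and $\beta=N_{i_0\cdot}$, with sums $A$ and $B$. Put $\eps=\alpha-Ap=D_{\cdot j_0}$, $\eps'=\beta-Bq=D_{i_0\cdot}$ and $m=n-AB$. The positive integer $N_{i_0j_0}$ is within $o(1)$ of $AB/n\le25/16$, so it equals $1$. Thus $m=nD_{i_0j_0}$, and
\begin{equation}\label{eq:ref}
A,B\le\tfrac54\sqrt n,\qquad|m|\lesssim n^{5/8},\qquad\|\eps\|^2+\|\eps'\|^2\lesssim n^{-1/4}.
\end{equation}

\subsection{The Cost of the Margins}

We use the test function and weights
\begin{gather*}
f(v)=\big(2v(1-v)-\eta\big)_+,\qquad\varphi_i=f(u_{i-1}),\qquad\psi_j=f(v_{j-1}),\\
\omega=\sum_ip_i\varphi_i,\qquad\omega'=\sum_jq_j\psi_j.
\end{gather*}
Then $\omega,\omega'\ge\frac13-2\eta$, $|f'|\le2$ and $\int_0^1f'^2\le\frac43$. Call row $i$ \emph{interior} if $w_i\ge\eta/2$. Because $\max p_i=o(1)$, every row for which $[u_{i-1},u_i]$ meets the support of $f$ is interior, and $\varphi_i\le w_i-\eta/2$ for interior rows.

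If $d$ is indexed by columns and sums to zero, its \emph{step function} is the function $g$ equal to $d_1+\dots+d_j$ on $(v_{j-1},v_j]$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_j\psi_jd_j=-\int_0^1gf'=O(\|d\|).
\end{equation}

\begin{lem}\label{lem:margins}
We have $\sum_ip_ir_i\ge B-O(1+\sqrt Y)$ and $\sum_jq_jc_j\ge A-O(1+\sqrt Y)$.
\end{lem}

\begin{proof}
We first show that an integer vector $Z$, indexed by columns and with sum $z\in[1,B/2]$, satisfies
\begin{equation}\label{eq:integer}
\|Z-zq\|^2\gtrsim z.
\end{equation}
Put $d=Z-zq$. In a light column $zq_j\le25/32$, so $Z_j\le Cd_j^2$ with an absolute constant $C$. In any column $Z_j\le4d_j^2+2zq_j$. The heavy columns have mass $o(1)$ and $0\le\psi_j\le w'_j$, so $\sum_j\psi_jZ_j\le O(\|d\|^2)+o(z)$. By \eqref{eq:parts}, the same sum equals $z\omega'+O(\|d\|)$. Hence $z\lesssim\|d\|^2+\|d\|$, and \eqref{eq:integer} follows because $z\ge1$.

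Now let $r_i<B$. If $r_i\le B/2$, apply \eqref{eq:integer} to $Z=N_{i\cdot}$. Otherwise apply it to $Z=\beta-N_{i\cdot}$, for which $Z-zq=\eps'-D_{i\cdot}$, and use $\|\eps'\|=o(1)$. In both cases $\|D_{i\cdot}\|^2\gtrsim\min(r_i,B-r_i)$, so
\[
p_i(B-r_i)\lesssim\frac Bn\|D_{i\cdot}\|^2.
\]
Use this and \eqref{eq:energy} for the rows with $w_i>\delta$, and use \eqref{eq:ends} for the others. We obtain
\[
\sum_ip_i(B-r_i)_+\lesssim\frac{BY}{n\delta}+B\delta+\frac{B^2}n.
\]
The choice $\delta=\sqrt{(Y+1)/n}$ proves the lemma.
\end{proof}

\subsection{The Cost of Missing and Surplus Points}

We compare the table with the product of its typical column and row. The integer matrix
\[
H=N-\alpha\otimes\beta
\]
has total $m$. Denote its row sums by $h_i=r_i-B\alpha_i=mp_i-B\eps_i$ and its column sums by $h'_j$. By \eqref{eq:ref}, $\sum_{i\text{ interior}}\eps_i^2\lesssim n^{-1/4}$. With Lemma \ref{lem:apriori}, this shows that the interior rows satisfy
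\begin{equation}\label{eq:interior}
|h_i|\lesssim n^{3/8},\qquad\alpha_i\in\{0,1\}\text{ if $i$ is light},\qquad\sum_{i\text{ interior, heavy}}\alpha_i^2\lesssim n^{1/4}.
\end{equation}
Call an interior row \emph{active} if $h_i\ne0$ or if $H_{ij}\neq0$ for some interior column $j$.

\begin{lem}\label{lem:defects}
There are $O(Y+1)$ active rows and columns, and
\[
Y\ge(1-O_*(\eta))\frac{|m|}9-O(1).
\]
\end{lem}

\begin{proof}
Put $X_i=\sum_j\psi_j(H_{ij}-h_iq_j)$ and $X'_j=\sum_i\varphi_i(H_{ij}-h'_jp_i)$. Expanding the product gives
\[
\sum_{i,j}(\varphi_i-\omega)(\psi_j-\omega')H_{ij}=\omega\omega'm-\sum_{i,j}\varphi_i\psi_jH_{ij}+\sum_i\varphi_iX_i+\sum_j\psi_jX'_j.
\]
On the other hand,
\begin{equation}\label{eq:HD}
H_{ij}-D_{ij}=mp_iq_j-Ap_i\eps'_j-Bq_j\eps_i-\eps_i\eps'_j.
\end{equation}
So the left side of the expansion equals $\sum_{i,j}\varphi_i\psi_jD_{ij}-(\sum_i\varphi_i\eps_i)(\sum_j\psi_j\eps_j')$. This is $O(1+\sqrt Y)$, by summation by parts in both indices, \eqref{eq:energy} and \eqref{eq:ref}. Hence
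\begin{equation}\label{eq:three}
\omega\omega'|m|\le\sum_{i,j}\varphi_i\psi_j|H_{ij}|+\sum_i\varphi_i|X_i|+\sum_j\psi_j|X'_j|+O\big(1+\sqrt Y\big).
\end{equation}

In the sum of squares for $Y=n^2t_V^*$, let $Y_0$, $Y_1$ and $Y_2$ be the contributions of $(s,t)=(0,0)$, $(0,\pm1)$ and $(\pm1,0)$. Then $Y_0+Y_1+Y_2\le Y$. We bound the three sums in \eqref{eq:three} by these three quantities.

We will use that $\max|F|=o(n)$. To see this, note that $|F_{ij}-F_{kl}|\le n(|u_i-u_k|+|v_j-v_l|)$, that all $p_i$ and $q_j$ are $o(1)$, and that $\sum p_iq_j(F_{ij}/n)^2=o(1)$. Consequently $M_{st}=P_sQ_t+o(1)$ for $s,t\ne0$.

\smallskip
\emph{The first sum.} Let $e_{ij}$ collect the following terms on the right of \eqref{eq:HD}: the first if $i$ or $j$ is heavy, the second if $i$ is heavy, and the third if $j$ is heavy. On interior cells the remaining terms are uniformly $o(1)$. By \eqref{eq:crude}, Lemma \ref{lem:apriori} and \eqref{eq:ref},
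\[
\sum_{i,j\text{ interior}}e_{ij}^2\lesssim m^2n^{-3/4}n^{-1/2}+n\cdot n^{-3/4}n^{-1/4}\lesssim1.
\]
Since $H_{ij}=D_{ij}+e_{ij}+o(1)$ is an integer, we get $|H_{ij}|\le(1+\eta)D_{ij}^2+O(e_{ij}^2)$ on interior cells. There \eqref{eq:Weasy} also gives $\varphi_i\psi_j\le w_iw'_j-\eta^2/4\le W_{00}$. Thus
\begin{equation}\label{eq:first}
\sum_{i,j}\varphi_i\psi_j|H_{ij}|\le(1+\eta)Y_0+O(1),\qquad\sum_{i,j\text{ interior}}|H_{ij}|\lesssim Y+1.
\end{equation}

\smallskip
\emph{The second sum, one row at a time.} Fix an interior row $i$. Let $g_i$ be the step function of $D_{i\cdot}$, and $\tilde g_i$ that of $H_{i\cdot}-h_iq=D_{i\cdot}-\alpha_i\eps'$. Then $X_i=-\int\tilde g_if'$, and $\tilde g_i+h_iv_j$ is an integer on $(v_{j-1},v_j]$.

Let $S_i$ be the union of the intervals $(v_{j-1},v_j]$ over the interior columns with $N_{ij}\le\eta c_j$. The columns with $N_{ij}>\eta c_j$ have mass at most $p_i/\eta=o(1)$. So $S_i$ omits measure $o(1)$ of the support of $f$ and, by \eqref{eq:ends}, measure at most $2\eta+o(1)$ of $[0,1]$.

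If $h_i=0$, then $\tilde g_i$ is integer valued, and $\int_{S_i}|\tilde g_if'|\le2\int_{S_i}\tilde g_i^2$.

If $h_i\ne0$, then $|h_i|q_j=o(1)$ for light $j$, by \eqref{eq:interior}. So $|\tilde g_i(v)|\ge\dist(h_iv,\Z)-o(1)$ outside a set of measure $o(1)$. The function $\dist(h_iv,\Z)^2$ is at most $\frac14$ and has integral $\frac1{12}$. Therefore
\begin{equation}\label{eq:saw}
\int_{S_i}\tilde g_i^2\ge\frac1{12}-\eta,
\end{equation}
and Cauchy--Schwarz gives
\[
\int_{S_i}|\tilde g_if'|\le\Big(\frac43\int_{S_i}\tilde g_i^2\Big)^{1/2}\le\frac4{\sqrt{1-12\eta}}\int_{S_i}\tilde g_i^2.
\]
In both cases, after adding the integral outside $S_i$,
\begin{equation}\label{eq:Xi}
|X_i|\le(4+O_*(\eta))\int_{S_i}\tilde g_i^2+o(1)\Big(1+\int_0^1\tilde g_i^2\Big).
\end{equation}

\smallskip
\emph{Summing over rows.} We have $\sum_{i\text{ interior}}\int g_i^2\lesssim Y$ and $\int(\tilde g_i-g_i)^2\lesssim\alpha_i^2n^{-1/4}$. By \eqref{eq:interior}, the latter quantity is $O(n^{-1/4})$ for each light interior row, and its sum over the heavy interior rows is $O(1)$. Summing \eqref{eq:saw} therefore shows that $O(Y+1)$ interior rows have $h_i\ne0$. With \eqref{eq:first}, this shows that there are $O(Y+1)$ active rows.

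Since $Y\lesssim n^{1/4}$, the sum of $\int(\tilde g_i-g_i)^2$ over active rows is $O(1)$. Only active rows have $\varphi_iX_i\neq0$. Summing \eqref{eq:Xi} over them gives
\begin{equation}\label{eq:second}
\sum_i\varphi_i|X_i|\le(4+O_*(\eta))\sum_{i\text{ interior}}w_i\int_{S_i}g_i^2+o(Y)+O(1).
\end{equation}

It remains to compare this with $Y_1$. For $t=\pm1$, substituting $M_{\pm1,-t}=P_{\pm1}Q_{-t}+o(1)$ in \eqref{eq:W} gives
\[
W_{0t}=\tfrac43(1+Q_{-t})\big(P_1M_{-1,0}+P_{-1}M_{1,0}+q_jP_{-1}P_1\big)+o(q_j).
\]
For a column in $S_i$,
\[
P_1M_{-1,0}+P_{-1}M_{1,0}\ge P_{-1}P_1(q_j-M_{00})\ge(1-\eta)q_jP_{-1}P_1.
\]
As $2P_{-1}P_1=w_i\ge\eta/2$, it follows that $W_{0,-1}+W_{0,1}\ge4(1-\eta)w_iq_j$. We also have $G_{i,j-1}^2\ge(1-\eta)G_{ij}^2-D_{ij}^2/\eta$ and $W_{0,-1}\lesssim q_j=o(1)$. Hence
\[
Y_1\ge4(1-\eta)^2\sum_{i\text{ interior}}w_i\int_{S_i}g_i^2-o(Y).
\]
By \eqref{eq:second}, the second sum in \eqref{eq:three} is at most $(1+O_*(\eta))Y_1+o(Y)+O(1)$. By symmetry the third sum obeys the same bound with $Y_2$.

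Finally $O(\sqrt Y)\le\eta Y+O(1)$, so \eqref{eq:three} becomes $\omega\omega'|m|\le(1+O_*(\eta))Y+O(1)$. The lemma follows because $\omega,\omega'\ge\frac13-2\eta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:structure}]
Lemmas \ref{lem:apriori} and \ref{lem:defects} give $|m|\lesssim n^{1/4}$, so \eqref{eq:AB} applies. By \eqref{eq:Phi2} and Lemmas \ref{lem:margins} and \ref{lem:defects},
\begin{equation}\label{eq:final}
\begin{split}
\Phi&\ge(1-\eta)Y+\tfrac83(A+B)-O(1)\\
&\ge\tfrac{16}3\sqrt n+\frac{1-O_*(\eta)}9\Big(|n-AB|+24(\sqrt A-\sqrt B)^2\Big)-O(1).
\end{split}
\end{equation}
By Proposition \ref{prop:upper} and \eqref{eq:quarter}, a minimizing sample satisfies \eqref{eq:hyp} with an absolute $C_0$. As $\eta$ is arbitrary, \eqref{eq:final} and Proposition \ref{prop:upper} prove Theorem \ref{thm:main}.

A sample as in Theorem \ref{thm:structure} satisfies \eqref{eq:hyp} with a larger $C_0$. Then \eqref{eq:final} gives $A,B\sim\sqrt n$. Keep only the rows and columns that are interior, light and not active. A kept row has $1\le r_i=B\alpha_i$, so $\alpha_i=1$ and $r_i=B$ by \eqref{eq:interior}. Likewise a kept column has $\beta_j=1$. Hence $N_{ij}=\alpha_i\beta_j=1$ in every kept cell.

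The rows that are not interior have mass at most $2\eta+o(1)$. The heavy rows and the $O(n^{1/4})$ light active rows have mass $o(1)$. So at least $(1-3\eta)\sqrt n$ rows are kept, and the same holds for columns. Replacing $\eta$ by $\eta/3$ completes the proof.
\end{proof}

\section{The Size of the Arithmetic Term}\label{sec:arith}

Products of two nearly equal integers are the \emph{almost squares} of \citet{chan05}. According to \citet{chan25}, $O(x^{1/4})$ is the shortest length for which every interval near $x$ is known to contain one. By Theorem \ref{thm:main}, the two-term formula for $\mu_n$ has error $O(n^{-7/4})$, and replacing this by $o(n^{-7/4})$ for all $n$ would improve that bound.

Typical $n$ are easier; see \citet{chan14} for related results on almost all intervals. We want the exact order, so we give a short argument. It uses the reformulation in terms of fractional parts of square roots from \citet{chan05}.

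\begin{prop}\label{prop:typical}
For every $\delta>0$ there is a constant $C$ such that $C^{-1}n^{1/6}\le\Lambda(n)\le Cn^{1/6}$ for all $n$ outside a set of upper density at most $\delta$.
\end{prop}

\begin{proof}
It suffices to treat $n\in[x,2x]$ for large $x$. Suppose that $\Lambda(n)\le z$, where $1\le z\le x^{1/4}$. An optimal pair has $A\lesssim\sqrt x$ and $|A-B|\lesssim x^{1/4}z^{1/2}$, and each pair accounts for at most $2z+1$ integers $n$. So there are $O(x^{3/4}z^{3/2})$ such $n$. Taking $z$ to be a small multiple of $x^{1/6}$ proves the lower bound.

For the upper bound, let $R$ be a large constant and put $U=\lceil x^{1/3}\rceil$ and $K=\lfloor U/R\rfloor$. Selberg's minorant \citep[Chapter 1]{montgomery} is a real trigonometric polynomial $g$ of degree at most $K$ that lies below the indicator of $\{t:\dist(t,\Z)\le1/K\}$ and is at $L^1$ distance $1/(K+1)$ from it. Thus $\hat g(0)\ge1/K$ and $|\hat g(l)|\le3/K$. Define
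\[
Z(y)=\sum_{U<j\le2U}g\big(\sqrt{y+j^2}\big),\qquad x\le y\le2x.
\]

Expanding the mean square of $Z-U\hat g(0)$ leads to averages over $y$ of $e^{2\pi i\Psi(y)}$, where $\Psi(y)=l\sqrt{y+j^2}-l'\sqrt{y+j'^2}$ and $0<|l|,|l'|\le K$.
\begin{itemize}
\item If $l\ne l'$, then $|\Psi'|\asymp|l-l'|x^{-1/2}$, because $KU^2/x\lesssim1/R$ is small.
\item If $l=l'$ and $j\ne j'$, then $|\Psi'|\asymp|l|\,|j-j'|\,Ux^{-3/2}$.
\end{itemize}
In both cases $|\Psi''|\lesssim|\Psi'|/x$, so integration by parts bounds the average by $O(1/(x\min|\Psi'|))$. Adding the terms with $l=l'$ and $j=j'$, we get
\[
\frac1x\int_x^{2x}\big(Z(y)-U\hat g(0)\big)^2dy\lesssim\frac{U^2\log x}{K\sqrt x}+\frac{\sqrt x\log^2x}{K^2}+\frac UK\lesssim\frac{U^2}{K^2}\Big(\frac1R+o(1)\Big).
\]
By Chebyshev's inequality, $Z(y)>0$ outside a set of measure $O(x/R)$.

If $Z(y)>0$, then $|\sqrt{y+j^2}-k|\le1/K$ for some integers $k$ and $j\le2U$. The pair $A=k-j$, $B=k+j$ then shows that $\Lambda(\lfloor y\rfloor)\lesssim\sqrt x/K+U^2/\sqrt x\lesssim Rx^{1/6}$.
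\end{proof}

\section{Conclusion}

The statistic $t^*$ is smallest on heavily tied data. Its minimum is $-16/(9n)+16/(3n^{3/2})$ plus a term governed by the nearly square factorizations of integers close to $n$, and that term is typically of order $n^{-11/6}$. For square $n$ the square grid is optimal up to $O(n^{-2})$. We have not determined the term of order $n^{-2}$, and we do not claim that the square grid is an exact minimizer.

\appendix

\section{Data Without Ties}\label{app:untied}

For comparison we record the leading term without ties. The lower bound refines the smoothing argument of \citet[Proposition 11]{pachter}.

\begin{prop}
The minimum of $t^*$ over samples of size $n$ with no ties in either coordinate is $-(1+o(1))/n$.
\end{prop}

\begin{proof}
For independent continuous variables, $nt^*$ converges in law to
\[
\frac{36}{\pi^4}\sum_{i,j\ge1}\frac{\chi^2_{ij}-1}{i^2j^2},
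\]
where the $\chi^2_{ij}$ are independent chi-square variables with one degree of freedom \citep{nwd}. The support of this law begins at $-1$, so the minimum is at most $-(1-o(1))/n$.

Conversely, take samples without ties and with $t^*\le0$. Replace each point by a uniform square of side $1/n$ at its normalized ranks. This gives a law $\tilde P$ with uniform margins and distribution function $\tilde F$. Expand $n^4\tau^*(\tilde P)$ according to the squares from which the four draws come.

Consider three sample points, one of which is drawn twice. They contribute $8$ if the repeated point is the middle one in neither coordinate, $-4$ if it is the middle one in exactly one, and $2$ if it is the middle one in both. A monotone triple thus contributes $8+8+2=18$, and any other triple contributes $8-4-4=0$. If there are $N_{\rm mon}$ monotone triples, then
\[
n^4\tau^*(\tilde P)=(n)_4t^*+18N_{\rm mon}+O(n^2).
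\]
In particular $\tau^*(\tilde P)=O(1/n)$. For uniform margins, $\tau^*\ge24\iint(\tilde F(u,v)-uv)^2\,du\,dv$ (\citealp{yanagimoto,dhs}; see \citealp[Theorem 1]{bd26}). So $\tilde P$ converges weakly to the uniform law, and $N_{\rm mon}\sim\frac13\binom n3$. As $\tau^*(\tilde P)\ge0$, we obtain $(n)_4t^*\ge-(1+o(1))n^3$.
\end{proof}

\section{Proof of Lemma \ref{lem:sos}}\label{app:sos}

Steps (i) and (ii) follow \citet[Theorem 1]{gh} and \citet[Lemmas 5 and 8]{bd26}.

\smallskip
(i) \emph{Expansion in determinants.} With row $i$ associate two pairs of sets of rows: the \emph{cut} $(\{k\le i\},\{k>i\})$ and the \emph{gap} $(\{k<i\},\{k>i\})$. For such a pair, let $\rho(z,z')$ be $1$ if $z$ is in the first set and $z'$ in the second, $-1$ if the reverse holds, and $0$ otherwise. Two strictly separated pairs of points are separated by one more cut than gap. Hence
\[
a(z_1,z_2,z_3,z_4)=\sum_{\text{gaps}}\rho(z_1,z_4)\rho(z_2,z_3)-\sum_{\text{cuts}}\rho(z_1,z_4)\rho(z_2,z_3).
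\]
Use this in both coordinates and average. We find that $t_V^*/4$ is a signed sum of squared determinants of the $2\times2$ tables of proportions formed by one row pair and one column pair. The sign is positive for two cuts or two gaps, and negative otherwise.

For a vector $h$ indexed by rows and summing to zero, write $z_i=h_1+\dots+h_i$. Attach the linear form $h\mapsto z_i$ to the cut at $i$, and $\gamma_i(h)=P_1z_{i-1}+P_{-1}z_i$ to the gap at $i$. Primes denote the same objects for columns. Each determinant equals the tensor product of the two linear forms applied to $D/n$, except that for two gaps one must add
\[
\delta_{ij}=\Delta_{-1,-1}\Delta_{1,1}-\Delta_{-1,1}\Delta_{1,-1}.
\]
Put $\xi_{ij}=(\gamma_i\otimes\gamma'_j)(D/n)$, and let $\mathcal K$ be the quadratic form $\mathcal K(h)=\sum_iz_i^2-\sum_i\gamma_i(h)^2$. Then
\begin{equation}\label{eq:expand}
t_V^*=4(\mathcal K\otimes\mathcal K')(D/n)+8\sum_{i,j}\xi_{ij}\delta_{ij}+4\sum_{i,j}\delta_{ij}^2.
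\end{equation}

Substituting $M_{st}=P_sQ_t+\Delta_{st}$ in \eqref{eq:W} gives
\begin{equation}\label{eq:Wexpand}
W_{st}=4(P_{s'}P_{s''}+|s|P_0)(Q_{t'}Q_{t''}+|t|Q_0)+\tfrac43(\nu_s\otimes\nu'_t)(\Delta)+\tfrac23\per_{st}(\Delta),
\end{equation}
where $\nu_s(b)=b_{s'}P_{s''}+b_{s''}P_{s'}+|s|b_0$ for $b=(b_{-1},b_0,b_1)$. We multiply \eqref{eq:Wexpand} by $\Delta_{st}^2$, sum, and match its three terms with those of \eqref{eq:expand}.

\smallskip
(ii) \emph{The quadratic term.} Let $h^{(i)}=(z_{i-1},h_i,-z_i)$, indexed by $s=-1,0,1$. We have
\begin{align*}
\gamma_i(h)^2&=(1-P_0)(P_1z_{i-1}^2+P_{-1}z_i^2)-P_{-1}P_1h_i^2,\\
\sum_iz_i^2&=\sum_i\big[(P_0+P_1)z_{i-1}^2+(P_{-1}+P_0)z_i^2\big].
\end{align*}
Therefore $\mathcal K(h)=\sum_i\sum_s(P_{s'}P_{s''}+|s|P_0)(h_s^{(i)})^2$. Taking the tensor product with $\mathcal K'$ matches the first terms.

\smallskip
(iii) \emph{The cubic term.} Let $\bar h$ be a second vector summing to zero, with partial sums $\bar z_i$, and put $J_i(h,\bar h)=z_{i-1}\bar z_i-z_i\bar z_{i-1}$. Expanding and using $P_{-1}+P_0+P_1=1$ gives
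\[
\sum_s(h^{(i)}_s)^2\nu_s(\bar h^{(i)})=2\gamma_i(h)J_i(h,\bar h)+z_i^2\bar z_i-z_{i-1}^2\bar z_{i-1}.
\]
The last two terms telescope when summed over $i$. After polarizing in $h$, the sum becomes the trilinear form
\[
\sum_i\big[\gamma_i(h^1)J_i(h^2,h^3)+\gamma_i(h^2)J_i(h^1,h^3)\big].
\]
Take its tensor product with the column version and evaluate at three copies of $D/n$.

Let $L$ be the $2\times2$ submatrix of $F/n$ in rows $i-1,i$ and columns $j-1,j$. Identify $\gamma_i$ with $(P_1,P_{-1})^{\mathsf T}$, and $J_i$ with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\xi_{ij}=\gamma_i^{\mathsf T}L\gamma_j'$ and $LJL^{\mathsf T}=\delta_{ij}J$. Cell $(i,j)$ contributes four products. The two in which $\gamma_i$ and $\gamma'_j$ act on the same copy equal $2\xi_{ij}\delta_{ij}$ each. The other two equal $\gamma_i^{\mathsf T}LJL^{\mathsf T}J^{\mathsf T}L\gamma'_j=\xi_{ij}\delta_{ij}$ each. Hence
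\[
\sum_{i,j}\sum_{s,t}\Delta_{st}^2(\nu_s\otimes\nu'_t)(\Delta)=6\sum_{i,j}\xi_{ij}\delta_{ij},
\]
which matches the second terms.

\smallskip
(iv) \emph{The quartic term.} Fix a cell and read indices modulo $3$. The rows and columns of $\Delta$ sum to zero, so $\Delta_{st}=b_{t-s}+b'_{s+t}$ for two triples $b,b'$ that each sum to zero. Let $e,e'$ be their second elementary symmetric functions. Direct expansion gives $\delta_{ij}=e'-e$. Moreover, summing over permutations $\pi$ of the three indices,
\[
\sum_{s,t}\Delta_{st}^2\per_{st}(\Delta)=\sum_\pi\Big(\prod_s\Delta_{s\pi(s)}\Big)\Big(\sum_s\Delta_{s\pi(s)}\Big).
\]
For $\pi(s)=s+c$, the product is $b_c^3+e'b_c+b'_0b'_1b'_2$ and the sum is $3b_c$. Since $\sum_cb_c^2=-2e$ and $\sum_cb_c^4=2e^2$, these three permutations contribute $6e^2-6ee'$. By symmetry, the permutations $\pi(s)=c-s$ contribute $6e'^2-6ee'$. The total is $6\delta_{ij}^2$, which matches the third terms and proves the lemma. \qed

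\end{document}
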